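# The Optimal Spectral Convergence Rate of Stochastic Solvers for Gaussian Process Posteriors

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic solvers for Gaussian process regression read a few rows of the kernel matrix per step, and are usually stopped long before they converge. The guarantees that justify this bound the error along the leading spectral basis functions, and decay as $t^{-1/2}$ after $t$ steps. We show that the optimal rate is $t^{-2}$. It is attained by averaged coordinate descent followed by a stochastic momentum stage, using one kernel row and linear time per step. The bound holds with high probability, covers all leading subspaces at once, extends to posterior samples, and needs no assumption on gradient noise or conditioning. A block variant adapts to spectral decay. We prove a matching lower bound for all algorithms that read a limited number of kernel rows, and show that solvers which use only the targets of the rows they read cannot improve on $t^{-1}$.

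## 1 Introduction

Gaussian process (GP) regression is used when error bars matter as much as predictions. The posterior mean and each posterior sample are determined by a linear system in the $N\times N$ kernel matrix. For large $N$, even one product with this matrix is expensive. This has led to solvers that read only a few rows in each step, including stochastic gradient descent (SGD) [1], stochastic dual descent [2], and sketch-and-project [3].

These solvers often predict well before they have solved the system. Lin et al. [1] explained this through the *spectral basis functions*, the leading ones of which are concentrated near the data. They proved that the error of averaged SGD along each such function decays as $t^{-1/2}$, assuming sub-Gaussian gradient noise. Rathore et al. [3] obtained a condition-number-free bound for sketch-and-project without that assumption. Theirs is the strongest guarantee of this kind known to us, and its exponent is again $1/2$. The same exponent follows from the standard residual bound for averaged coordinate descent, as presented by Dereziński and Dong [4].

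Fast initial progress along large singular vectors has also been studied for the randomized Kaczmarz method [5, 6]. Query lower bounds are known for recovering the entire weight vector [7] and for approximating eigenvectors [8]. These results leave a basic question open: *how accurately can the leading spectral components of a GP posterior be computed from $t$ kernel rows, and can a method with the per-step cost of SGD attain that accuracy?*

Our contributions are as follows. (i) We give a method with $O(N)$ cost per step whose error along the leading spectral basis functions is $O(t^{-2})$, in mean square and with high probability. (ii) We give a block variant that improves the squared-error bound of [3] from order $t^{-1}$ to order $t^{-4}$, at the same per-step cost up to logarithms. (iii) We prove that $t^{-2}$ is optimal for budgets up to a constant fraction of the rows, and that the algorithms of [1, 2, 3] cannot attain it. The paper is theoretical, and all proofs are in the appendices.

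## 2 Posteriors and Spectral Error in Gaussian Processes

Let $f\sim\mathrm{GP}(0,k)$ and $y=f(x)+\varepsilon$, with inputs $x=(x_1,\dots,x_N)$ and noise $\varepsilon\sim\mathrm N(0,\sigma^2I)$, where $\sigma^2>0$. Let $K$ be the kernel matrix and $A=K+\sigma^2I$. For weights $\alpha\in\mathbb R^N$, write $\mu_\alpha=\sum_j\alpha_jk(x_j,\cdot)$. The posterior mean is $\mu_{f|y}=\mu_{\alpha^*}$, with $\alpha^*=A^{-1}y$. By pathwise conditioning [9], fresh draws of $f$ and $\varepsilon$ give the posterior sample
$$
(f\mid y)=f+\mu_{A^{-1}(y-f(x)-\varepsilon)}. \tag{1}
$$
We write $\|z\|_M^2=z^\top Mz$. The symbols $C$ and $c$ denote positive absolute constants, which may change between statements and which we do not optimize.

### 2.1 Spectral Basis Functions

Let $K$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_N\ge0$ and orthonormal eigenvectors $u_i$. The eigenvalues of $A$ are $\nu_i=\lambda_i+\sigma^2$. For $\lambda_i>0$, the spectral basis functions $u^{(i)}=\lambda_i^{-1/2}\mu_{u_i}$ are orthonormal in the reproducing kernel Hilbert space (RKHS) $H_k$. Following [1], we measure error by
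$$
\mathcal E_i(\alpha)=\big\|\operatorname{proj}_{u^{(i)}}(\mu_\alpha-\mu_{f|y})\big\|_{H_k}=\sqrt{\lambda_i}\,\big|u_i^\top(\alpha-\alpha^*)\big|, \tag{2}
$$
with $\mathcal E_i=0$ if $\lambda_i=0$. The error on the span of the top $\ell$ functions is $\mathcal E_{\le\ell}=(\sum_{i\le\ell}\mathcal E_i^2)^{1/2}$.

### 2.2 Existing Convergence Guarantees

Consider Polyak-averaged SGD with $G$-sub-Gaussian gradients and learning rate $\eta<\sigma^2/(\lambda_1\nu_1)$. Lin et al. [1, Proposition 1] show that, with probability $1-\delta$ and for all $i$,
$$
\mathcal E_i\le\frac1{\sqrt{\lambda_i}}\left(\frac{\|y\|_2}{\eta\sigma^2t}+G\sqrt{\frac2t\log\frac N\delta}\right). \tag{3}
$$
Rathore et al. [3] study tail-averaged sketch-and-project with determinantal blocks of $2b\le N$ rows. With $\phi_\ell=\frac1b\sum_{i>b}\nu_i/\nu_\ell$, their main theorem states that
$$
\mathbb E\,\mathcal E_{\le\ell}^2\le\min\left\{\frac{8\phi_\ell}{t},\Big(1-\frac1{2\phi_N}\Big)^{t/2}\right\}\|y\|_{A^{-1}}^2. \tag{4}
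$$
Preprocessing costs $\tilde O(Nb^2)$ and each step costs $O(Nb+b^3)$. The geometric term depends on the smallest eigenvalue, so the first term is the relevant one for early stopping on ill-conditioned problems.

## 3 Gaussian Process Predictions at the Optimal Rate

Our method rests on one observation. When the weights change one coordinate at a time, the entire residual $A\alpha-y$ can be maintained exactly. A single row of $A$ then gives an exact entry of $A(A\alpha-y)$, which depends on all $N$ targets.

### 3.1 A Two-stage Method for the Posterior Mean

Assume $y\ne0$, since otherwise $\alpha^*=0$. Let $A_j$ be row $j$ of $A$, and let $1_j$ be the $j$th coordinate vector. Set
$$
w_j=A_{jj}+\operatorname{tr}(A)\frac{y_j^2}{\|y\|_2^2},\qquad W=\sum_jw_j=2\operatorname{tr}(A).
$$
Every step draws a new independent index $j$ with probability $w_j/W$. Fix a horizon $t\ge1$ and a parameter $\gamma>0$.

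*(I) The Averaging Stage.* Starting from $\alpha_0=0$, run randomized coordinate descent [10]:
$$
\alpha_s=\alpha_{s-1}-\frac{A_j\alpha_{s-1}-y_j}{w_j}\,1_j,\qquad s=1,\dots,t. \tag{5}
$$

*(II) The Momentum Stage.* Starting from $\beta_0=\frac1t\sum_{s=0}^{t-1}\alpha_s$ and velocity $\xi_0=0$, run
$$
\beta_s=\beta_{s-1}-\gamma\xi_{s-1},\qquad
\xi_s=\xi_{s-1}+\frac1{w_j}\left[A_j\Big(\frac{A\beta_s-y}{W}-\xi_{s-1}\Big)\right]1_j,\qquad s=1,\dots,t. \tag{6}
$$
Return $\hat\alpha=\frac1t\sum_{s=1}^t\beta_s$.

The first stage maintains $A\alpha_s-y$ and its running average. The second maintains $A\beta_s-y$ and $A\xi_s$. Since $A$ is symmetric, each update needs only the sampled row. The method therefore uses the diagonal of $A$, at most $2t$ rows, $O(Nt)$ operations and $O(N)$ memory.

For intuition, consider an eigendirection with $h=\nu_i/W$. In continuous time, the mean error of (6) obeys $\ddot e+h\dot e+\gamma h^2e=0$, so the choice $\gamma=1/4$ damps every direction critically. Damping proportional to the Hessian is due to Alvarez et al. [12], and an auxiliary sequence that tracks a least-squares target appears in gradient temporal-difference learning [13]. Our analysis applies the telescoping argument of Polyak and Juditsky [11] to each stage. The main new ingredient is an energy inequality showing that the second stage's noise is controlled by the *residual* left by the first. The two gains of $1/t$ then multiply.

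### 3.2 Convergence along Spectral Basis Functions

**Proposition 1.** *Let $\tau=\operatorname{tr}(A)/t$ and $\rho^2=y^\top(A+\tau I)^{-1}y$. Define*
$$
\mathcal S=\sum_{i=1}^N\nu_i(\nu_i+\tau)^3\,\mathcal E_i(\hat\alpha)^2 .
$$

*(i) If $\gamma=1/4$, then $\mathbb E\,\mathcal S\le C\tau^4\rho^2$.*

*(ii) Let $\delta\in(0,1)$ and $L=\log(7/\delta)$. If $\gamma=1/(16L)$, then $\mathcal S\le CL^5\tau^4\rho^2$ with probability at least $1-\delta$. On this event, for all $\ell=1,\dots,N$,*
$$
\mathcal E_{\le\ell}(\hat\alpha)\le CL^{5/2}\min\left\{\Big(\frac{\operatorname{tr}A}{\nu_\ell\,t}\Big)^2\|y\|_{A^{-1}},\ \ \frac{\|y\|_2}{\sqrt{\nu_\ell}}\Big(1+\frac{\nu_\ell\,t}{\operatorname{tr}A}\Big)^{-3/2}\right\}. \tag{7}
$$

The proof is in Appendix A. Compared with (3), the first bound in (7) raises the exponent from $1/2$ to $2$, controls a whole subspace, and removes both $G$ and $\log N$. The second bound stays finite as $\sigma\to0$ whenever $\lambda_\ell>0$, however small the remaining eigenvalues are.

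The quantity $\rho$ also refines the normalization in (4). For data drawn from the model, $\mathbb E\|y\|_{A^{-1}}^2=N$, whereas $\mathbb E\rho^2\le\min\{t,N\}$. The same gain applies to posterior samples.

**Corollary 2.** *Draw $f$ and $\varepsilon$ as in (1). Run the method with $\gamma=1/4$ on the targets $y-f(x)-\varepsilon$, and set $\hat f=f+\mu_{\hat\alpha}$. Then $\hat f-(f\mid y)\in H_k$, and for every $\ell$ with $\lambda_\ell>0$,*
$$
\mathbb E\sum_{i\le\ell}\big\|\operatorname{proj}_{u^{(i)}}\big(\hat f-(f\mid y)\big)\big\|_{H_k}^2\le C\Big(\frac{\operatorname{tr}A}{\nu_\ell\,t}\Big)^4\big(\rho^2+\min\{t,N\}\big).
$$

### 3.3 Blocks of Rows

The bound (4) involves only the tail of the spectrum, which can be much smaller than the trace. We obtain the same dependence by sampling blocks according to ridge leverage scores [14].

**Proposition 3.** *Let $\zeta>0$ and $\phi_i=\zeta/\nu_i$. Suppose we are given $D\ge1$ and a probability vector $p$ with $[A(A+\zeta I)^{-1}]_{jj}\le Dp_j$ for all $j$. Let $t\ge1$, $\delta\in(0,1)$ and $m=\lceil35D\log(14Nt/\delta)\rceil$.*

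*There is a method with $3t+1$ steps, each using $O(m)$ rows and $O(Nm+m^3)$ operations in expectation, and an event $\mathcal G$ of probability at least $1-\delta$, such that for every $\ell$,*
$$
\mathbb E\big(\mathcal E_{\le\ell}^2\mid\mathcal G\big)\le C\,\frac{\phi_\ell}{1+\phi_\ell}\,\min\Big\{1,\frac{1+\phi_\ell}{t}\Big\}^4\exp\Big(-\frac{ct}{1+\phi_N}\Big)\|y\|_{A^{-1}}^2. \tag{8}
$$

The construction and proof are in Appendix B. To compare with (4), take $\zeta=\frac1b\sum_{i>b}\nu_i$, so that the two definitions of $\phi_i$ agree. The leverage scores then sum to at most $2b$. The recursive sampler of Musco and Musco [15] finds a suitable $p$ with $D=\tilde O(b)$ in time $\tilde O(Nb^2)$, with high probability.

Up to a constant, (8) is at most the first term of (4) multiplied by $\min\{1,(1+\phi_\ell)/t\}^3$. Since $\phi_N\ge1$, it also retains a geometric rate of the same order as the second term. For $\phi_\ell=O(1)$, the guaranteed number of steps to reach squared error $\epsilon\|y\|_{A^{-1}}^2$ falls from $O(\epsilon^{-1})$ to $O(\epsilon^{-1/4})$. In exchange, the blocks are larger by logarithmic factors, $\zeta$ must be supplied, an event of probability $\delta$ is excluded, and the constants are much worse than in (4).

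### 3.4 The Limits of Row Access

We now allow arbitrary randomized algorithms, with adaptive queries and unlimited computation, which may return any weights $\hat\alpha\in\mathbb R^N$.

**Proposition 4.** *Let $\ell\ge2$ be even, let $t\ge\ell$ and $0<\sigma^2\le1$, and let $N$ be any positive multiple of $6\ell\lceil t/\ell\rceil$. There is a finite family of instances $(K,y)$, whose kernel matrices have unit diagonal and a common spectrum with $2\ell\le\operatorname{tr}(A)/\nu_\ell\le12\ell$, such that the following hold.*

*(i) For every algorithm that knows $y$ and reads at most $t$ rows of $K$, there is an instance on which, with probability at least $1/4$,*
$$
\mathcal E_{\le\ell}(\hat\alpha)\ge c\Big(\frac{\operatorname{tr}A}{\nu_\ell\,t}\Big)^2\|y\|_{A^{-1}}.
$$

*(ii) For every algorithm that knows $K$ and reads at most $t$ entries of $y$, the same statement holds with the exponent $2$ replaced by $1$.*

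The proof is in Appendix C. Part (i) matches the first bound in (7) at fixed confidence, in both $t$ and $\operatorname{tr}(A)/\nu_\ell$. It does not cover other ways of accessing the kernel, such as individual entries or Fourier features.

Part (ii) allows any access to the kernel. For fixed hyperparameters, the solvers of [1, 2, 3] use only the targets of sampled rows, so it applies to them with $t$ counting all sampled rows. Hence no sharper analysis of those solvers can give (7).

## 4 Conclusion

We determined how accurately the leading spectral components of a GP posterior can be computed from a limited number of kernel rows. The worst-case error is of order $(\operatorname{tr}A/(\nu_\ell t))^2\|y\|_{A^{-1}}$, and a method with linear cost per step attains it. The lower bound concerns budgets below one pass over the kernel matrix. The optimal dependence on $\delta$ and the practical performance of the momentum stage remain to be studied.

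## References

[1] J. A. Lin, J. Antorán, S. Padhy, D. Janz, J. M. Hernández-Lobato, and A. Terenin. Sampling from Gaussian process posteriors using stochastic gradient descent. *NeurIPS*, 2023.

[2] J. A. Lin, S. Padhy, J. Antorán, A. Tripp, A. Terenin, C. Szepesvári, J. M. Hernández-Lobato, and D. Janz. Stochastic gradient descent for Gaussian processes done right. *ICLR*, 2024.

[3] P. Rathore, Z. Frangella, S. Garg, S. Fazliani, M. Dereziński, and M. Udell. Turbocharging Gaussian process inference with approximate sketch-and-project. *NeurIPS*, 2025. arXiv:2505.13723.

[4] M. Dereziński and X. Dong. Last-iterate convergence of randomized Kaczmarz and SGD with greedy step size. arXiv:2604.09909, 2026.

[5] Y. Jiao, B. Jin, and X. Lu. Preasymptotic convergence of randomized Kaczmarz method. *Inverse Problems*, 2017.

[6] S. Steinerberger. Randomized Kaczmarz converges along small singular vectors. *SIAM J. Matrix Anal. Appl.*, 2021.

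[7] M. Fernandez, D. P. Woodruff, and T. Yasuda. Tight kernel query complexity of kernel ridge regression and kernel $k$-means clustering. *ICML*, 2019.

[8] R. Bhattacharjee, C. Musco, and D. Rutkowski. Sublinear time eigenvector approximation via column sampling. arXiv:2608.00840, 2026.

[9] J. T. Wilson, V. Borovitskiy, A. Terenin, P. Mostowsky, and M. P. Deisenroth. Pathwise conditioning of Gaussian processes. *JMLR*, 2021.

[10] D. Leventhal and A. S. Lewis. Randomized methods for linear constraints: convergence rates and conditioning. *Math. Oper. Res.*, 2010.

[11] B. T. Polyak and A. B. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.*, 1992.

[12] F. Alvarez, H. Attouch, J. Bolte, and P. Redont. A second-order gradient-like dissipative dynamical system with Hessian-driven damping. *J. Math. Pures Appl.*, 2002.

[13] R. S. Sutton, H. R. Maei, D. Precup, S. Bhatnagar, D. Silver, C. Szepesvári, and E. Wiewiora. Fast gradient-descent methods for temporal-difference learning with linear function approximation. *ICML*, 2009.

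[14] A. El Alaoui and M. W. Mahoney. Fast randomized kernel ridge regression with statistical guarantees. *NeurIPS*, 2015.

[15] C. Musco and C. Musco. Recursive sampling for the Nyström method. *NeurIPS*, 2017.

[16] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 1994.

[17] N. Agarwal, B. Bullins, and E. Hazan. Second-order stochastic optimization for machine learning in linear time. *JMLR*, 2017.

[18] C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Oper. Res.*, 2015.

[19] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

## A Convergence of the Two-stage Method

We analyze an abstract recursion that covers both single rows and blocks. On a finite-dimensional real inner product space, let $B$ be a random linear operator whose mean $H$ is self-adjoint and satisfies
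$$
\mathbb E\|Bz\|^2\le\langle z,Hz\rangle=:|z|_H^2\qquad\text{for all }z. \tag{9}
$$
Jensen's inequality gives $H^2\preceq H$, so $0\preceq H\preceq I$. Let $B_s,B_s'$ be independent copies of $B$. Given a vector $e_0$, define
$$
e_s=e_{s-1}-B_se_{s-1},\qquad\bar e=\frac1t\sum_{s=0}^{t-1}e_s. \tag{10}
$$
Starting from $e_0'=\bar e$ and $v_0=0$, define
$$
e_s'=e_{s-1}'-\gamma v_{s-1},\qquad v_s=v_{s-1}+B_s'(He_s'-v_{s-1}),\qquad\hat e=\frac1t\sum_{s=1}^te_s'. \tag{11}
$$

To separate out the part of $e_0$ that barely moves in $t$ steps, set
$$
o=(I+2tH)^{-1}e_0,\qquad\tilde e_s=e_s-o,\qquad r^2=\big\langle e_0,2tH(I+2tH)^{-1}e_0\big\rangle\le\|e_0\|^2 .
$$
Since $\tilde e_0=2tHo$, we have $r^2=\|\tilde e_0\|^2+2t|o|_H^2$. We write $\mathbb E_{s-1}$ for expectation given everything before step $s$ of the current stage, and $[\![Z]\!]=(\mathbb E\|Z\|^2)^{1/2}$.

### A.1 Mean-square Convergence

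**Lemma 5.** *We have $t[\![H\bar e]\!]\le3r$ and $[\![\bar e-e_0]\!]\le2r$.*

*Proof.* Expand $\tilde e_s=\tilde e_{s-1}-B_se_{s-1}$ and use (9):
$$
\begin{aligned}
\mathbb E_{s-1}\|\tilde e_s\|^2&\le\|\tilde e_{s-1}\|^2-|e_{s-1}|_H^2+2\langle o,He_{s-1}\rangle\\
&\le\|\tilde e_{s-1}\|^2-\tfrac12|e_{s-1}|_H^2+2|o|_H^2 .
\end{aligned} \tag{12}
$$
Summing gives, for all $n\le t$,
$$
\mathbb E\|\tilde e_n\|^2+\frac12\sum_{s=1}^n\mathbb E|e_{s-1}|_H^2\le r^2 .
$$
In particular $[\![e_n-e_0]\!]\le2r$, which proves the second claim. Telescoping (10) gives
$$
tH\bar e=\tilde e_0-\tilde e_t-\sum_{s=1}^t(B_s-H)e_{s-1}. \tag{13}
$$
The last sum is a martingale. By (9), its second moment is at most $\sum_s\mathbb E|e_{s-1}|_H^2$. The triangle and Cauchy–Schwarz inequalities give $t[\![H\bar e]\!]\le r+\sqrt{1+2}\,r\le3r$. ∎

For the second stage, define
$$
g_s=He_s',\qquad d_s=g_s-v_{s-1},\qquad\Phi_s=\|g_s\|^2+\|g_s-v_s\|^2 .
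$$
The vectors $g_s$ and $d_s$ are determined before $B_s'$ is drawn. Also, $g_0=H\bar e$, $\Phi_0=2\|g_0\|^2$ and $\|v_s\|^2\le2\Phi_s$.

Since $g_{s-1}=g_s+\gamma Hv_{s-1}$ and $v_{s-1}=g_s-d_s$, we have
$$
\begin{aligned}
\Phi_{s-1}&=\|g_s+\gamma Hv_{s-1}\|^2+\|d_s+\gamma Hv_{s-1}\|^2\\
&=\|g_s\|^2+\|d_s\|^2+2\gamma\big(|g_s|_H^2-|d_s|_H^2\big)+2\gamma^2\|Hv_{s-1}\|^2\\
&\ge\|g_s\|^2+\|d_s\|^2-2\gamma|d_s|_H^2 .
\end{aligned} \tag{14}
$$
Combining this with $g_s-v_s=(I-B_s')d_s$ gives the energy inequality
$$
\Phi_s\le\Phi_{s-1}+2\gamma|d_s|_H^2-2\langle d_s,B_s'd_s\rangle+\|B_s'd_s\|^2 . \tag{15}
$$
Finally, write $Hg_s=Hv_{s-1}+Hd_s$ and telescope both recursions in (11) to obtain
$$
tH^2\hat e=\frac{g_0-g_t}{\gamma}+v_t-\sum_{s=1}^t(B_s'-H)d_s . \tag{16}
$$

**Lemma 6.** *If $\gamma=1/4$, then $t^2[\![H^2\hat e]\!]\le27r$ and $[\![\hat e-e_0]\!]\le4r$.*

*Proof.* By (9) and (15), for all $n\le t$,
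$$
\mathbb E\Phi_n+\frac12\sum_{s=1}^n\mathbb E|d_s|_H^2\le2[\![g_0]\!]^2 .
$$
The right side of (16) equals $4g_0-3g_t-(g_t-v_t)$ minus a martingale whose second moment is at most $\sum_s\mathbb E|d_s|_H^2$. By Cauchy–Schwarz,
$$
t[\![H^2\hat e]\!]\le\big(4+\sqrt{9+1+2}\cdot\sqrt2\big)[\![g_0]\!]\le9[\![g_0]\!].
$$
Moreover $[\![v_s]\!]\le2[\![g_0]\!]$, so $[\![\hat e-\bar e]\!]\le t[\![g_0]\!]/2$. Lemma 5 now gives both claims. ∎

### A.2 Convergence with High Probability

We use the following Bernstein form of Pinelis [16, Theorem 3.4].

**Result 7.** *Let $Y_s$ be martingale differences in a Hilbert space, with $\|Y_s\|\le a$ and $\sum_s\mathbb E_{s-1}\|Y_s\|^2\le b^2$ almost surely. Then, for $\epsilon>0$,*
$$
\mathbb P\Big(\Big\|\sum_sY_s\Big\|\ge\epsilon\Big)\le2\exp\Big(-\frac{\epsilon^2}{2b^2+2a\epsilon/3}\Big).
$$

Our energy inequalities control realized increments. The next lemma, a standard consequence of Result 7, passes from these to conditional means.

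**Lemma 8.** *Let $L\ge1$ and $V>0$. Let $(X_s,\Delta_s)_{s\le t}$ be adapted, with $\|\Delta_s\|^2\le X_s\le V$. With probability at least $1-3\exp(-L)$, both of the following hold.*

*(a) For all $n\le t$, $\ \sum_{s\le n}\mathbb E_{s-1}X_s\le2\sum_{s\le n}X_s+2VL$.*

*(b) If $\sum_{s\le t}X_s\le V$, then $\big\|\sum_{s\le t}(\Delta_s-\mathbb E_{s-1}\Delta_s)\big\|\le5L\sqrt V$.*

*Proof.* Since $\exp(-z)\le1-z/2$ on $[0,1]$, the process
$$
\exp\Big(\frac1V\sum_{s\le n}\big(\tfrac12\mathbb E_{s-1}X_s-X_s\big)\Big)
$$
is a supermartingale starting at one. By Ville's maximal inequality, (a) fails with probability at most $\exp(-L)$.

Let $Y_s$ be $\Delta_s-\mathbb E_{s-1}\Delta_s$ multiplied by the predictable indicator of $\{\sum_{q\le s}\mathbb E_{q-1}X_q\le4VL\}$. Apply Result 7 with $a=2\sqrt V$, $b^2=4VL$ and $\epsilon=5L\sqrt V$. Its failure probability is at most $2\exp(-L)$. If (a) holds and $\sum_sX_s\le V$, all the indicators equal one, which gives (b). ∎

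**Lemma 9.** *Suppose in addition that $r>0$ and that, almost surely, $B$ is self-adjoint with $0\preceq B\preceq I$ and $\langle o,Bo\rangle\le3r^2$. Let $L\ge1$ and $\gamma=1/(16L)$. With probability at least $1-7\exp(-L)$,*
$$
t^2\|H^2\hat e\|\le2200L^{5/2}r,\qquad\|\hat e-e_0\|\le12\sqrt L\,r .
$$

*Proof.* *(I) The Averaging Stage.* The variables $Z_s=\langle o,B_so\rangle$ are independent, lie in $[0,3r^2]$, and have total mean $t|o|_H^2\le r^2/2$. Since $\exp(z)\le1+2z$ on $[0,1]$, we have $\mathbb E\exp(\sum_sZ_s/(3r^2))\le\exp(1/3)$. By Markov's inequality, $\sum_sZ_s\le4Lr^2$ with probability at least $1-\exp(-L)$.

Let $\chi_s$ be the indicator of $\{\sum_{q<s}Z_q\le4Lr^2\}$. It is predictable and nonincreasing in $s$, and $\sum_s\chi_sZ_s\le7Lr^2$ always. Because $B_s^2\preceq B_s$, the calculation (12) holds pathwise with $B_s$ in place of $H$. Thus, whenever $\chi_n=1$,
$$
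\|\tilde e_n\|^2+\frac12\sum_{s\le n}\langle e_{s-1},B_se_{s-1}\rangle\le15Lr^2 .
$$
Apply Lemma 8 with
$$
X_s=\chi_s\langle e_{s-1},B_se_{s-1}\rangle,\qquad\Delta_s=\chi_sB_se_{s-1},\qquad V=30Lr^2 .
$$
Here $\sum_sX_s\le V$ always. With probability at least $1-4\exp(-L)$, every $\chi_s$ equals one and (b) holds. Then (13) and the bound on $\|\tilde e_n\|$ give
$$
t\|g_0\|\le\big(1+\sqrt{15L}+5L\sqrt{30L}\big)r\le33L^{3/2}r,\qquad\|\bar e-e_0\|\le5\sqrt L\,r .
$$

*(II) The Momentum Stage.* Condition on the first stage. If $g_0=0$, then $\hat e=\bar e$ and $H^2\hat e=0$, so assume $g_0\neq0$. Now let $\chi_s$ indicate that $\Phi_q\le2\Phi_0$ for all $q<s$. If $\chi_s=1$, then (14) gives $(1-2\gamma)\|d_s\|^2\le2\Phi_0$, and hence $\|d_s\|^2\le4\Phi_0$. We may therefore apply Lemma 8 with
$$
X_s=\chi_s\langle d_s,B_s'd_s\rangle,\qquad\Delta_s=\chi_sB_s'd_s,\qquad V=4\Phi_0 .
$$
Note that $\mathbb E_{s-1}X_s=\chi_s|d_s|_H^2$. On the event of that lemma, whenever $\chi_n=1$, summing (15) and using (a) gives
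$$
\Phi_n\le\Phi_0+2\gamma\Big(2\sum_{s\le n}X_s+8L\Phi_0\Big)-\sum_{s\le n}X_s\le2\Phi_0-\frac34\sum_{s\le n}X_s .
$$
By induction, every $\chi_s$ equals one and every $\Phi_s$ is at most $2\Phi_0$. Also $\sum_sX_s\le\frac83\Phi_0\le V$, so (b) applies.

It follows that $\|g_t\|\le2\|g_0\|$, that $\|v_s\|\le3\|g_0\|$ for all $s$, and that the martingale in (16) has norm at most $15L\|g_0\|$. Therefore
$$
t\|H^2\hat e\|\le(48L+3+15L)\|g_0\|\le66L\|g_0\|,\qquad\|\hat e-\bar e\|\le\frac{3t\|g_0\|}{16L}.
$$
Combining the two stages proves the claim. ∎

### A.3 Convergence in RKHS Subspaces

*Proof of Proposition 1.* Use the Euclidean inner product, and set $a_j=A^{1/2}1_j$. Let $B=a_ja_j^\top/w_j$ with probability $w_j/W$. Since $\|a_j\|^2=A_{jj}\le w_j$, we have $0\preceq B\preceq I$. Hence (9) holds, with $H=A/W$ and $2tH=A/\tau$.

The substitutions
$$
e_s=A^{1/2}(\alpha_s-\alpha^*),\qquad e_s'=A^{1/2}(\beta_s-\alpha^*),\qquad v_s=A^{1/2}\xi_s \tag{17}
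$$
turn (5) and (6) into (10) and (11). As $e_0=-A^{-1/2}y$, we have $r=\rho$.

To check the remaining hypothesis of Lemma 9, note that $o=e_0-\tilde e_0$ and $a_j^\top e_0=-y_j$. By Cauchy–Schwarz,
$$
(a_j^\top o)^2=(y_j+a_j^\top\tilde e_0)^2\le w_j\Big(\frac{\|y\|_2^2}{\operatorname{tr}A}+\|\tilde e_0\|^2\Big)\le3w_j\rho^2 .
$$
The last step uses $\|\tilde e_0\|\le\rho$ and $A+\tau I\preceq2\operatorname{tr}(A)I$.

By (2), $\mathcal E_i(\hat\alpha)\le|u_i^\top\hat e|$. The inequality $(\nu+\tau)^4\le8\nu^4+8\tau^4$ implies
$$
\nu(\nu+\tau)^3\le8\nu^4+8\tau^4\frac{\nu}{\nu+\tau}.
$$
Since $A^2=4\tau^2t^2H^2$ and $\|e_0\|_{A(A+\tau I)^{-1}}=\rho$, we obtain
$$
\mathcal S\le8\tau^4\Big(16\,\|t^2H^2\hat e\|^2+\big(\|\hat e-e_0\|+\rho\big)^2\Big).
$$
Lemmas 6 and 9 give the two bounds on $\mathcal S$. Finally, (7) follows from $\nu_\ell(\nu_\ell+\tau)^3\mathcal E_{\le\ell}^2\le\mathcal S$ and $\rho^2\le\min\{\|y\|_{A^{-1}}^2,\|y\|_2^2/\tau\}$. ∎

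*Proof of Corollary 2.* Let $y'=y-f(x)-\varepsilon$, so that $y'\sim\mathrm N(y,A)$. By (1), $\hat f-(f\mid y)=\mu_{\hat\alpha}-\mu_{A^{-1}y'}$. Apply Proposition 1(i) conditionally on $y'$, and use
$$
\mathbb E\,y'^\top(A+\tau I)^{-1}y'=\rho^2+\sum_i\frac{\nu_i}{\nu_i+\tau}\le\rho^2+\min\{t,N\}.\qquad∎
$$

## B Blocks of Rows

Replacing $(A,y)$ by $(A/\zeta,y/\zeta)$ leaves $\alpha^*$ unchanged, and multiplies both $A^{1/2}(\alpha-\alpha^*)$ and $\|y\|_{A^{-1}}$ by $\zeta^{-1/2}$. We may therefore take $\zeta=1$. Let $Q=A+I$ and $a_j=A^{1/2}1_j$, so that $a_j^\top Q^{-1}a_j\le Dp_j$. Write $[\![Z]\!]_Q=(\mathbb E\|Z\|_Q^2)^{1/2}$, and similarly for $Q^{-1}$.

We construct an operator satisfying (9) whose mean is exactly a multiple of $AQ^{-1}$. It uses a stochastic Neumann series, as in Agarwal et al. [17], made unbiased by random truncation [18].

### B.1 An Unbiased Estimator of the Regularized Inverse

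A *sketch* is a matrix $S=\frac1m\sum_{q=1}^ma_{j_q}a_{j_q}^\top/p_{j_q}$, with indices drawn independently from $p$. It has mean $A$. Since $m\ge16D$,
$$
\mathbb E\|(S-A)z\|_{Q^{-1}}^2\le\frac1m\sum_j\frac{a_j^\top Q^{-1}a_j}{p_j}(a_j^\top z)^2\le\frac1{16}\|z\|_A^2 . \tag{18}
$$
Call $S$ *good* if $\|Q^{-1/2}(S-A)Q^{-1/2}\|\le1/4$. To bound the probability of this event, we use Tropp [19, Theorem 1.4].

**Result 10.** *Let $Y_q$ be independent, centered, symmetric $N\times N$ matrices with $\|Y_q\|\le a$ and $\|\sum_q\mathbb EY_q^2\|\le b^2$. Then $\mathbb P(\|\sum_qY_q\|\ge\epsilon)\le2N\exp(-\epsilon^2/(2b^2+2a\epsilon/3))$.*

Each matrix $Q^{-1/2}a_ja_j^\top Q^{-1/2}/p_j$ lies between $0$ and $DI$, and its mean is at most $I$. Result 10 therefore applies with $a=b^2=D/m$. A sketch fails to be good with probability at most $2N\exp(-m/(35D))\le\delta/(7t)$.

Draw independent sketches $S_0,S_1,\dots$ and an independent integer $J\ge0$ with $\mathbb P(J\ge n)=2^{-n}$. Define
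$$
P=(S_0+I)^{-1},\qquad R_n=P(S_0-S_n),\qquad M=\sum_{n=0}^J2^nR_n\cdots R_1P,
$$
where the term with $n=0$ is $P$.

**Lemma 11.** *Conditionally on the event that $S_0$ is good, for every $z$,*
$$
\mathbb EM=Q^{-1},\qquad[\![Mz]\!]_Q\le5\|z\|_{Q^{-1}},\qquad[\![(I-M)z]\!]_Q\le27\|z\|_A .
$$

*Proof.* First fix a good $S_0$. Then $S_0+I\succeq\frac34Q$, so $\|Pz\|_Q\le\frac43\|z\|_{Q^{-1}}$. By (18),
$$
\mathbb E\|R_nz\|_Q^2\le\frac{16}9\Big(\|(S_0-A)z\|_{Q^{-1}}^2+\frac1{16}\|z\|_A^2\Big)\le\frac14\|z\|_Q^2 . \tag{19}
$$
The factor $2^n\mathbb 1_{J\ge n}$ has root mean square $2^{n/2}$. The series defining $Mz$ thus converges in mean square, and
$$
[\![Mz]\!]_Q\le\frac43\sum_{n\ge0}2^{-n/2}\|z\|_{Q^{-1}}\le5\|z\|_{Q^{-1}} .
$$
The mean of $R_n$ is $I-PQ$, a strict contraction in the $Q$-norm. Hence $\mathbb EM=\sum_n(I-PQ)^nP=Q^{-1}$.

For the last claim, we also average over good $S_0$. Let $z'=PS_0z=z-Pz$. Then
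$$
\|z'\|_Q^2\le\tfrac43z^\top S_0PS_0z\le\tfrac43z^\top S_0z .
$$
The good event has probability at least $1/2$, so the conditional mean of $z^\top S_0z$ is at most $2\|z\|_A^2$. This gives $[\![z']\!]_Q\le2\|z\|_A$.

Next, (18) gives $[\![PS_1z]\!]_Q\le\frac43(\|Az\|_{Q^{-1}}+\frac14\|z\|_A)\le2\|z\|_A$. Since $R_1Pz=z'-PS_1z-R_1z'$, it follows from (19) that $[\![R_1Pz]\!]_Q\le5\|z\|_A$. Therefore
$$
[\![(I-M)z]\!]_Q\le\Big(2+5\sum_{n\ge1}2^{n/2}\,2^{1-n}\Big)\|z\|_A\le27\|z\|_A.\qquad∎
$$

**Lemma 12.** *Let $M,M'$ be independent copies, each conditioned as in Lemma 11, and let $\kappa=10^{-5}$. Then $B=\kappa M'(I-M)Q$ satisfies (9) for the inner product $z^\top Qz'$, with $H=\kappa AQ^{-1}$.*

*Proof.* The mean of $B$ is $\kappa Q^{-1}(I-Q^{-1})Q=H$. This operator is self-adjoint for the stated inner product, and $|z|_H^2=\kappa\|z\|_A^2$.

Split $z=z_-+z_+$ between the eigenspaces of $A$ with eigenvalues at most $1$ and greater than $1$. By Lemma 11 and $\|\cdot\|_{Q^{-1}}\le\|\cdot\|_Q$,
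$$
\begin{aligned}
[\![(I-M)Qz_-]\!]_{Q^{-1}}&\le27\|Qz_-\|_A\le54\|z\|_A,\\
[\![(I-M)Qz_+]\!]_{Q^{-1}}&\le(1+5)\|z_+\|_Q\le9\|z\|_A .
\end{aligned}
$$
Applying Lemma 11 to $M'$ gives $[\![Bz]\!]_Q\le315\kappa\|z\|_A$. The claim follows because $315^2\kappa\le1$. ∎

### B.2 The Block Method and Its Convergence

*Proof of Proposition 3.* We describe the method in the coordinates (17), with $B=\kappa M'(I-M)Q$ and fresh copies of $M$ throughout.

1. Start from zero weights, whose error is $e=-A^{-1/2}y$, and replace $e$ by $Me$.
2. Take $t$ steps of $e\leftarrow e-Be$, and call the result $e_0$.
3. Run (10) and (11) from $e_0$, with $\gamma=1/4$.

*(I) Cost.* For any $z$, the vector $(I-M)z$ is a linear combination of the $(J+1)m$ sampled vectors $a_j$. By the Woodbury identity, its coefficients can be computed in $O(m^3+(J+1)^2m^2)$ operations from the numbers $a_j^\top z$ and $a_j^\top a_{j'}=A_{jj'}$ at sampled indices. Applying $M'$ to such a combination gives another one, at comparable cost. Thus computing the coefficients of $Bz$ requires only the sampled rows and the sampled values of $a_j^\top Qz$.

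In the first step, $a_j^\top e=-y_j$. In later steps, for $e=A^{1/2}(\alpha-\alpha^*)$ and $v=A^{1/2}\xi$, the required values are
$$
a_j^\top Qe=\big[Q(A\alpha-y)\big]_j,\qquad a_j^\top Q(He-v)=\big[\kappa A(A\alpha-y)-QA\xi\big]_j .
$$
Each takes $O(N)$ operations given row $j$ and the stored vectors $A\alpha-y$ and $A\xi$. The stored vectors are updated in $O(N)$ operations per sampled row. Since $J$ has a finite second moment, the stated cost follows.

*(II) Error.* At most $7t$ copies of $M$ are drawn. Let $\mathcal G$ be the event that all their initial sketches are good, so that $\mathbb P(\mathcal G)\ge1-\delta$. This is a product event. Conditionally on it, the copies remain independent and Lemmas 11 and 12 apply. All expectations below are conditional on $\mathcal G$.

The eigenvalues of $H$ are $\kappa/(1+\phi_i)$. By (9),
$$
\mathbb E\|(I-B)z\|_Q^2\le\|z\|_Q^2-|z|_H^2\le\Big(1-\frac{\kappa}{1+\phi_N}\Big)\|z\|_Q^2 .
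$$
Together with Lemma 11 for the first step, this gives
$$
[\![e_0]\!]_Q^2\le25\exp\Big(-\frac{\kappa t}{1+\phi_N}\Big)\|y\|_{A^{-1}}^2 .
$$
Lemma 6, applied conditionally on $e_0$, gives $t^2[\![H^2\hat e]\!]_Q\le27[\![e_0]\!]_Q$ and $[\![\hat e]\!]_Q\le5[\![e_0]\!]_Q$.

On the span of $u_1,\dots,u_\ell$, the eigenvalues of $Q$ are at least $(1+\phi_\ell)/\phi_\ell$, and those of $H$ are at least $\kappa/(1+\phi_\ell)$. Since $\mathcal E_{\le\ell}^2\le\sum_{i\le\ell}(u_i^\top\hat e)^2$, taking the better of the two bounds proves (8). ∎

## C Lower Bounds

We hide independent signs in the kernel matrix, each of which slightly perturbs two leading eigenvectors. An algorithm can choose a weight that cancels the effect of an unseen sign on one of these eigenvectors. It cannot cancel the effect on both, because their eigenvalues differ.

### C.1 A Family of Kernel Matrices with a Common Spectrum

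Let $h=\lceil t/\ell\rceil$ and $n=3h\ell$, so that $n\ge3t$ and $h\le2t/\ell$. Let $F$ be the $n\times n$ block-diagonal matrix with $\ell/2$ blocks of size $6h$, each equal to
$$
\tfrac12I+\tfrac13\mathbf 1\mathbf 1^\top+\tfrac16\mathbf s\mathbf s^\top .
$$
Here $\mathbf 1$ is the all-ones vector, and $\mathbf s$ is a vector of signs orthogonal to it. Each block has simple eigenvalues $2h+\frac12$ and $h+\frac12$, whose unit eigenvectors have entries $\pm(6h)^{-1/2}$ on that block. All other eigenvalues equal $\frac12$.

For $\theta\in\{-1,1\}^n$, let $\Theta=\operatorname{diag}(\theta)$ and
$$
K_\theta=\begin{pmatrix}F&\Theta/2\\\Theta/2&I\end{pmatrix}.
$$

**Lemma 13.** *The matrix $K_\theta$ has unit diagonal, satisfies $K_\theta\succeq I/6$, and has a spectrum independent of $\theta$. Its top $\ell$ eigenvalues consist of $\ell/2$ copies each of*
$$
\lambda_+\in[2h+\tfrac12,\,2h+1]\qquad\text{and}\qquad\lambda_-\in[h+\tfrac12,\,h+1],
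$$
*and all others are strictly smaller. The corresponding unit eigenvectors are $(p_\pm v,\,q_\pm\Theta v)$, where $v$ runs over the block eigenvectors above. The scalars $p_\pm,q_\pm$ do not depend on $\theta$, and satisfy $p_\pm^2\ge1/2$ and $\lambda_\pm q_\pm^2\ge1/(12h)$.*

*Proof.* If $v$ is a unit vector with $Fv=\omega v$, then $K_\theta$ acts on the orthonormal pair $(v,0),(0,\Theta v)$ by
$$
\begin{pmatrix}\omega&1/2\\1/2&1\end{pmatrix}.
$$
For $\omega=1/2$, the eigenvalues are $(3\pm\sqrt5)/4$, which lie in $(1/6,3/2)$. Both eigenvalues are nondecreasing in $\omega$. For $\omega\ge3/2$, the smaller is at most $1$, and the larger, $\lambda$, lies in $[\omega,\omega+\frac12]$.

The unit eigenvector $(p,q)$ for $\lambda$ satisfies $p=2(\lambda-1)q$. Hence $p^2\ge1/2$ and $q^2=1/(1+4(\lambda-1)^2)\ge1/(4\lambda^2)$. Finally, $\lambda\le3h$. ∎

Being positive definite, $K_\theta$ is the kernel matrix of a kernel on $2n$ points.

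### C.2 The Error Due to Unseen Signs

*Proof of Proposition 4.* First take $N=2n$, and draw $\theta$ uniformly. For (i), use $K=K_\theta$ and $y=(0,\mathbf 1)$. For (ii), use $K=K_{\mathbf 1}$ and $y=(\theta,0)$. In both cases $\|y\|_{A^{-1}}^2\le6n$, and each query reveals at most one sign.

Condition on the algorithm's internal randomness and on the answers to its queries. Then $\hat\alpha$ is fixed, while the signs in a set $U$ of size at least $n-t\ge2n/3$ remain independent and uniform.

Let $Z\in\mathbb R^\ell$ have entries
$$
\sqrt\lambda\,u^\top\Big(\hat\alpha-\frac{y}{\lambda+\sigma^2}\Big),
$$
where $(\lambda,u)$ runs over the top eigenpairs of Lemma 13. Then $\|Z\|=\mathcal E_{\le\ell}(\hat\alpha)$. In both cases $Z$ is affine in $\theta$, so $Z=z_0+\sum_{j\in U}\theta_jz_j$ for fixed vectors $z_j$.

*(I) Hidden Kernel Entries.* In case (i), the two entries of $z_j$ belonging to the block that contains $j$ have squares
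$$
\frac{\lambda_\pm q_\pm^2}{6h}\Big(\hat\alpha_{n+j}-\frac1{\lambda_\pm+\sigma^2}\Big)^2 .
$$
The two reciprocals differ by at least
$$
\frac{h-1/2}{(2h+2)(h+2)}\ge\frac1{24h}.
$$
Whatever the value of $\hat\alpha_{n+j}$, it follows that
$$
\|z_j\|^2\ge\frac1{72h^2}\cdot\frac1{2(24h)^2}\ge\frac c{h^4}.
$$

*(II) Hidden Targets.* In case (ii), the entry for $\lambda_-$ alone gives
$$
\|z_j\|^2\ge\frac{\lambda_-p_-^2}{6h(\lambda_-+\sigma^2)^2}\ge\frac1{108h^2}.
$$

*(III) Constant Probability.* By symmetry, $\|Z\|$ has the law of $\|\theta_0z_0+\sum_{j\in U}\theta_jz_j\|$, where $\theta_0$ is a further independent sign. With sums over $U\cup\{0\}$,
$$
\mathbb E\|Z\|^2=\sum_j\|z_j\|^2,\qquad\mathbb E\|Z\|^4=\Big(\sum_j\|z_j\|^2\Big)^2+2\sum_{j\ne j'}(z_j^\top z_{j'})^2\le3\big(\mathbb E\|Z\|^2\big)^2 .
$$
The Paley–Zygmund inequality gives $\|Z\|^2\ge\frac18\mathbb E\|Z\|^2$ with probability at least $(7/8)^2/3>1/4$. Since $|U|\ge\|y\|_{A^{-1}}^2/9$, on this event $\mathcal E_{\le\ell}$ is at least $ch^{-2}\|y\|_{A^{-1}}$ in case (i), and at least $ch^{-1}\|y\|_{A^{-1}}$ in case (ii). Removing the conditioning shows that the same holds with probability at least $1/4$ for some fixed $\theta$.

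*(IV) Larger Datasets.* For $N=2nR$, repeat every input and its target $R$ times. The kernel matrix becomes $K\otimes\mathbf 1\mathbf 1^\top$, with top eigenpairs $(R\lambda,\,u\otimes\mathbf 1/\sqrt R)$. Substituting these shows that $Z$ and $\|y\|_{A^{-1}}$ equal their values in the original problem with noise variance $\sigma^2/R$, once the weights of repeated inputs are summed. Each query still reveals at most one sign, so the argument above applies unchanged.

Finally, $\operatorname{tr}A=6h\ell R(1+\sigma^2)$ and $\nu_\ell=R\lambda_-+\sigma^2\in[hR,3hR]$. Hence $2\ell\le\operatorname{tr}(A)/\nu_\ell\le12\ell$, and
$$
\frac1h\ge\frac\ell{2t}\ge\frac{\operatorname{tr}A}{24\,\nu_\ell\,t},
$$
which gives both claims. ∎
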